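# Jamming threshold of randomized subspace methods for constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many active constraints a randomized subspace method can handle when each step lies in a fresh $d$-dimensional Gaussian subspace of $\mathbb R^n$. Existing guarantees for gradient-type methods on polyhedra need fewer than $d$. We study the method that keeps all inequalities in its reduced subproblem, applied to linear programs over the nonnegative orthant, and show that the critical number is $\sqrt{nd}$ up to powers of $\log(n/d)$. Above this number the method jams, for every step size. Below it, exact subspace minimization with $d$ proportional to $n$ makes geometric progress. We also show that exact subspace minimization needs $e^{\Omega(n)}$ iterations to minimize $\sum_i x_i$ from the all-ones vector, for every fixed ratio $d/n<1$. The main tool for the last two results is an exact formula for the distribution of one step.

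## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)=b^\top x\quad\text{s.t. } x\ge 0,\qquad b\in[1,2]^n. \tag{1}$$

Its solution is $0$. We use it to test whether random subspace methods, which are well understood without constraints [2, 3], can cope with many active constraints.

Nozawa, Poirion and Takeda [1] proposed a randomized subspace gradient method for constrained problems. Given a Gaussian matrix $M_k\in\mathbb R^{n\times d}$, their direction for linear constraints minimizes a regularized linear model over the range of $M_k$, with the active constraints imposed as equalities. They assume that fewer than $d$ constraints are active, since otherwise this direction vanishes. The obvious way to drop the assumption is to keep the constraints as inequalities:

$$u_k=\operatorname*{argmin}_{u\in\mathbb R^d}\Big\{b^\top M_ku+\frac{\|u\|^2}{2\alpha}\ :\ x_k+M_ku\ge0\Big\},\qquad x_{k+1}=x_k+M_ku_k. \tag{2}$$

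Here $\alpha\in(0,\infty]$ is the step size, and the $M_k$ have independent $\mathcal N(0,1)$ entries.

Versions of (2) appear in several works. For $\alpha=\infty$ it is the random embedding framework of Cartis, Massart and Otemissov [4, 5], anchored at the current iterate. For finite $\alpha$ it is the subspace SQP step of Zhang and Zardini [6], up to orthonormalizing $M_k$; their rate requires $d$ to exceed the total number of constraints. Poirion, Pokutta and Takeda [7] use the case $\alpha=\infty$ as a Frank–Wolfe oracle and prove rates on smooth strongly convex sets.

The negative results we know of concern a single subspace. A section through a point near a corner of a polytope can give little progress [7]. One projection of a linear program can lose a fixed part of its value [8]. By the theory of sparse recovery [9, 10], a step from a sufficiently sparse point is zero with high probability. None of this says whether an iteration that starts in the interior and resamples its subspace ever reaches such points.

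In this study, we determine when it does. Put $\ell=\log(en/d)$, and measure progress along the projected gradient path $t\mapsto[x_0-tb]_+$.

- For every step size, (2) gets essentially no further than the point of this path where $C\ell^{7/2}\sqrt{nd}$ constraints are active, for $(en/d)^d$ iterations (Theorem 1). For every $d$ up to a small multiple of $n$, the same theorem gives an iteration lower bound of $\exp(cn^{1/4}d^{3/4}\ell^{-3/4})$.
- For $\alpha=\infty$ and any fixed $d/n<1$, even $d=0.99n$, a constant fraction of the initial gap remains for $e^{cn}$ iterations from $x_0=\mathbf 1$ (Theorem 3).
- For $\alpha=\infty$ and fixed $d/n\le1/2$, the method keeps making geometric progress with $c\sqrt{nd/\ell}$ constraints active on the path (Theorem 4). When $d/n$ is small, this is far more than $d$.

A heuristic explains the scale. A step whose coordinates have size $\sigma$ moves each coordinate toward its bound by about $\sigma\sqrt{d/n}$ on average. At most $d$ constraints are tight, and together they push back by about $d\sigma$. A group of $a$ coordinates near their bounds therefore contracts when $a\sqrt{d/n}\gg d$, and the steps shrink with it. We borrow the word *jamming* from the classical failure of feasible direction methods [11].

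Theorems 3 and 4 rest on Theorem 2, which writes one exact step as a thresholded Gaussian vector. Asymptotic descriptions of this kind are known from message passing [12] and Gaussian comparison [13], and for a different iterated linear program from [14]. Ours is an exact density formula. Changing variables through the optimality conditions is an idea from selective inference [15], and multivariate $t$ laws for random embeddings appear in [4].

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $[\cdot]_+$ is the entrywise positive part. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\varphi_n$ for the standard normal density on $\mathbb R^n$. Subscripts by index sets select entries or rows. Throughout, $1\le d\le n-2$.

For a single step of (2) from a fixed $x\ge0$, we drop the index $k$ and write

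$$q=M^\top b,\quad h=Mu,\quad y=x+h,\quad \Delta=-b^\top h,\quad A=\{i:y_i=0\}.$$

### 2.2 Key lemmas

**Lemma 1** (known facts).

(a) [16] An $s\times d$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.

(b) [16, 17] Let $T$ be a set of unit vectors in $\mathbb R^n$ and let $g\sim\mathcal N(0,I_n)$. With probability at least $1/2$,
$$\inf_{w\in T}\|M^\top w\|\ge\sqrt{d-1}-\mathbb E\sup_{w\in T}g^\top w-2 .$$

(c) [18] If a Gaussian vector $\xi$ has nonpositive off-diagonal covariances, then $\operatorname{Prob}[\xi>t]\le\prod_i\operatorname{Prob}[\xi_i>t_i]$.

(d) [19, Lemma 5.5] A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ everywhere, and at least $1/(8s)$ at its mean.

(e) [20, Theorem 3.2.12] If $W$ is a $d\times d$ Wishart matrix with $d+1$ degrees of freedom and scale matrix $\Sigma$, then $z^\top\Sigma^{-1}z/z^\top W^{-1}z\sim\chi^2_2$ for each fixed $z\neq0$.

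We also use the elementary bound $\varphi(t)\le(1+[t]_+)\bar\Phi(t)$.

**Lemma 2.** Almost surely, (2) has a unique solution. It has a multiplier $\lambda\ge0$, supported on at most $d$ indices of $A$, with

$$M^\top(\lambda-b)=u/\alpha,\qquad \Delta=\lambda^\top x+\|u\|^2/\alpha. \tag{3}$$

If $u\ne0$, then $|A|\le d$. If moreover $\alpha=\infty$, then $|A|=d$, $\lambda_A>0$ and $x_A\ne0$.

*Proof.* Almost surely, any $d$ vectors among $q$ and the rows of $M$ are linearly independent. The level sets are compact, so a solution exists. The KKT conditions and Carathéodory's theorem give $\lambda$ and the first identity. Multiplying that identity by $u$ gives the second.

Uniqueness is clear for $\alpha<\infty$. For $\alpha=\infty$, the vector $q$ is not spanned by $d-1$ rows. Hence $\lambda$ has $d$ positive entries, and the corresponding equalities determine $u$.

Finally, suppose that $M_Su=-x_S$ with $|S|=d+1$ and $u\ne0$. Then the fixed vector $x_S$ is nonzero and lies in the range of $M_S$, which has probability zero. ∎

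## 3 Analysis for arbitrary step size

In this section, $c$ and $C$ denote positive absolute constants. We fix a parameter $J$ with

$$4d\ell\le J\le c_0n/\ell, \tag{4}$$

where $c_0$ is a sufficiently small absolute constant. In particular, $d\le c_0n$.

### 3.1 Outline of the analysis

We show that the mean step is parallel to $-b$, up to a correction caused by the constraints (Proposition 1). We then bound this correction by a small multiple of the decrease in the *next* iteration (Proposition 2). Coordinates that have reached their bounds cannot keep moving along $-b$, so the total decrease is limited.

Let $|S|\le d$ and $F=S^c$, and let $\mathcal G_S$ be the $\sigma$-field generated by $q$ and $M_S$. Let $u^S$ solve (2) with only the constraints in $S$. Let $D_S\in\mathcal G_S$ be the event that $u^S$ exists, is unique and nonzero, and makes all these constraints tight. By convexity, up to null sets,

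$$\{u\ne0,\ A=S\}=D_S\cap\{x_F+M_Fu^S>0\}.$$

On $D_S$, put $\pi_S=\operatorname{Prob}[x_F+M_Fu^S>0\mid\mathcal G_S]$. We call a step *regular* if $u\neq0$ and, for $S=A$,

$$\pi_S\ge e^{-J},\qquad \|M_S\|\le3\sqrt J,\qquad \|q\|\le3\|b\|\sqrt J. \tag{5}$$

These conditions are $\mathcal G_S$-measurable. There are at most $e^{d\ell}\le e^{J/4}$ sets $S$. By Lemma 1(a) and a union bound, a step is nonzero and irregular with probability at most $3e^{-3J/4}$.

We set $\nu=\|u\|$ for a regular step and $\nu=0$ otherwise.

### 3.2 Effect of the constraints

**Proposition 1.** For every $x\ge0$,

$$\Big\|\mathbb E\Big[h+\frac{\Delta}{\|b\|^2}b\Big]\Big\|_1\le CJ\sqrt\ell\;\mathbb E\nu+9e^{-3J/4}f(x). \tag{6}$$

Moreover, condition on $\mathcal G_S$ and on the step being regular with $A=S$. Then, with probability at least $1/2$, at most $5d/4$ coordinates of $y$ are smaller than $cd\nu/(J\sqrt\ell)$.

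*Proof.* We always have $\|h\|_1\le2f(x)$ and $\Delta\|b\|_1/\|b\|^2\le f(x)$. Thus irregular steps contribute at most the last term of (6). We now condition as in the statement. This fixes $u$, $\nu$ and $\Delta$.

Define $\mu$ by $\nu\mu\|b_F\|^2=\Delta-b_S^\top x_S$, and put $v=1/(5\sqrt\ell)$. By (5),

$$\|x_S\|_1=\|M_Su\|_1\le2J\nu,\qquad 0\le\Delta\le6\sqrt{nJ}\,\nu .$$

Since $\|b_F\|^2\ge n/2$, we obtain $|\mu|\le20\sqrt{J/n}\le v$.

Put $z=x_F/\nu$ and $Y=y_F/\nu$. Then $Y$ is distributed as $z-\mu b_F+\xi$ conditioned to be positive, where

$$\xi\sim\mathcal N\big(0,\ I-b_Fb_F^\top/\|b_F\|^2\big).$$

The variances of $\xi$ are at least $1-8/n$, and its off-diagonal covariances are negative. Lemma 1(c) and $\pi_S\ge e^{-J}$ give

$$\sum_{i\in F}\bar\Phi(z_i')\le J,\qquad\text{where } z_i'=\frac{z_i+2v}{\sqrt{1-8/n}}.$$

Suppose $|t-z_i|\le5v$. If $z_i\le3\sqrt\ell$, then $|t-z_i'|\le C/\sqrt\ell$, and so $\varphi(t)\le C\varphi(z_i')\le C\sqrt\ell\,\bar\Phi(z_i')$. If $z_i>3\sqrt\ell$, then $\varphi(t)\le e^{-2\ell}\le d/n$. Therefore

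$$\sum_{i\in F}\ \sup_{|t-z_i|\le5v}\varphi(t)\le CJ\sqrt\ell. \tag{7}$$

Next we bound the density $p_i$ of $Y_i$ near zero. For $\vartheta\in[\mu,\mu+v]$, put $m_i=z_i-\vartheta b_i\ge-1$. Let $W_i$ be independent, with densities $\varphi(t-m_i)/\Phi(m_i)$ on $t>0$. For each $\vartheta$, the law of $Y$ is that of $W$ given $b_F^\top W=\tau$, where $\tau=b_F^\top z-\mu\|b_F\|^2$. We have

$$\mathbb E\,b_F^\top W-\tau=(\mu-\vartheta)\|b_F\|^2+\sum_{i\in F}b_i\frac{\varphi(m_i)}{\Phi(m_i)}.$$

This is positive at $\vartheta=\mu$. At $\vartheta=\mu+v$, it is at most $-vn/2+CJ\sqrt\ell<0$, by (7) and (4). Choose $\vartheta$ so that it vanishes.

The $W_i$ are log-concave with variances in $[c,1]$. By Lemma 1(d), the density of $b_F^\top W$ at its mean $\tau$ is at least $c/\sqrt n$. The density of $b_F^\top W-b_iW_i$ is at most $C/\sqrt n$ everywhere. Bayes' formula thus gives $p_i(t)\le C\varphi(t-m_i)$, and (7) yields

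$$\sum_{i\in F}p_i(t)\le CJ\sqrt\ell\qquad(0\le t\le v). \tag{8}$$

For a suitable $c$, the expected number of $i\in F$ with $Y_i<cd/(J\sqrt\ell)$ is therefore at most $d/8$. Markov's inequality and $|S|\le d$ prove the second claim.

The density of $Y$ on the simplex $\{Y>0,\ b_F^\top Y=\tau\}$ is proportional to $e^{-\|Y-z\|^2/2}$. Put $p=(p_i(0))_{i\in F}$. For any $e\perp b_F$, integration by parts along $e$ gives $e^\top\mathbb E[Y-z]=e^\top p$. Since also $b_F^\top(Y-z)=-\mu\|b_F\|^2$, we get

$$\mathbb E[h_F]+\nu\mu b_F=\nu\Big(p-\frac{b_F^\top p}{\|b_F\|^2}b_F\Big).$$

By (8), this vector has $l_1$ norm at most $CJ\sqrt\ell\,\nu$. We also have

$$\|h_S+\nu\mu b_S\|_1\le3J\nu,\qquad \big|\Delta-\nu\mu\|b\|^2\big|=\big|b_S^\top x_S-\nu\mu\|b_S\|^2\big|\le5J\nu .$$

Combining these three bounds and removing the conditioning proves (6). ∎

### 3.3 Decrease in objective value

**Proposition 2.** If at most $5d/4$ coordinates of $x$ are smaller than $\rho$, then

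$$\mathbb E\Delta\ge c\min\{\rho\sqrt{nd/\ell},\ \alpha nd\}.$$

*Proof.* Let $Z=\{i:x_i<\rho\}$, and let $d_0$ be a large absolute constant. Since $n\ge d/c_0$, we may assume that $n$ is large in terms of $d_0$.

**Case 1: $d\ge d_0$.** Let $\Lambda$ be the set of $\lambda\ge0$ with at most $d$ nonzero entries and $\|\lambda_{Z^c}\|_1\le0.01\sqrt{nd/\ell}$. For $\lambda\in\Lambda$,

$$2b^\top\lambda\le4\sqrt d\,\|\lambda\|\le2\sqrt{d/n}\,(\|\lambda\|^2+\|b\|^2),$$

so $\|\lambda-b\|\ge0.99\max\{\|\lambda\|,\|b\|\}$. With $t=4\sqrt\ell$ and $g\sim\mathcal N(0,I_n)$,

$$g^\top(\lambda-b)\le\big\|[g-t\mathbf 1_{Z^c}]_+\big\|\,\|\lambda\|+t\|\lambda_{Z^c}\|_1+|g^\top b|,$$

where $\mathbf 1_{Z^c}$ is the indicator vector of $Z^c$. Moreover,

$$\mathbb E\|[g-t\mathbf 1_{Z^c}]_+\|^2\le5d/8+ne^{-t^2/2}\le0.64d.$$

Hence $T=\{(\lambda-b)/\|\lambda-b\|:\lambda\in\Lambda\}$ satisfies

$$\mathbb E\sup_{w\in T}g^\top w\le(0.84\sqrt d+1)/0.99\le0.9\sqrt d.$$

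By Lemma 1(b), with probability at least $1/2$, we have $\|M^\top(\lambda-b)\|\ge c\sqrt{nd}$ for all $\lambda\in\Lambda$.

On this event, apply (3) to the multiplier of the step. If it is not in $\Lambda$, then $\Delta\ge\lambda^\top x\ge0.01\rho\sqrt{nd/\ell}$. If it is in $\Lambda$, then $\alpha<\infty$ and $\Delta\ge\|u\|^2/\alpha\ge c^2\alpha nd$.

**Case 2: $d<d_0$.** Let $\gamma$ be the first column of $M$. With probability at least $c$,

$$0\le\gamma_Z\le1,\qquad b_{Z^c}^\top\gamma_{Z^c}\le-2\sqrt n,\qquad \min_i\gamma_i\ge-2\sqrt{\log n}.$$

In that case $b^\top\gamma\le-\sqrt n$. Put $s=\min\{\rho/(2\sqrt{\log n}),\,\alpha\sqrt n\}$. The point $se_1$ is feasible in (2), with objective value at most $-s\sqrt n/2$. Thus $\Delta\ge s\sqrt n/2$. This suffices because $\log n\le C\ell$ when $d<d_0$. ∎

### 3.4 Jamming

Let $t_a$ be the $a$-th smallest of the ratios $x_{0,i}/b_i$. It is the time at which the projected gradient path meets its $a$-th constraint. Up to that time, the path decreases $f$ by between $(\|b\|^2-4a)t_a$ and $\|b\|^2t_a$.

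**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\alpha\in(0,\infty]$, $\eta\in(0,1]$ and $J\ge4d\ell$, and let $a$ be an integer with

$$C_0\eta^{-1}(J/d)^2\ell^{3/2}\sqrt{nd}\le a\le n.$$

Then, for every $x_0\ge0$ and every $K$,

$$\mathbb E[f(x_0)-f(x_K)]\le(1+\eta)\|b\|^2t_a+72(K+1)e^{-J/2}f(x_0).$$

*Proof.* The hypothesis gives $J\ell/n\le C_0^{-1/2}(d/n)^{3/4}\ell^{1/4}\le C_0^{-1/2}$, so (4) holds for large $C_0$.

The second claim of Proposition 1 and Proposition 2 give

$$\mathbb E\Delta_{k+1}\ge c\,\mathbb E\min\Big\{\frac{d\sqrt{nd}}{J\ell}\nu_k,\ \alpha nd\Big\}.$$

By (3) and (5), $\nu_k\le6\alpha\sqrt{nJ}$. The first entry of the minimum is therefore at most three times the second, and

$$\mathbb E\nu_k\le \frac{CJ\ell}{d\sqrt{nd}}\,\mathbb E\Delta_{k+1}.$$

Put $D_K=\mathbb E[f(x_0)-f(x_K)]$ and $\kappa=C(J/d)^2\ell^{3/2}\sqrt{d/n}$. Summing (6) over $k<K$ yields

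$$\Big\|\mathbb Ex_K-x_0+\frac{D_K}{\|b\|^2}b\Big\|_1\le\kappa D_{K+1}+9Ke^{-3J/4}f(x_0).$$

Since $\mathbb Ex_K\ge0$, at least $a$ entries of the vector on the left are at least $b_i(D_K/\|b\|^2-t_a)$. Now use $\|b\|^2\le4n$, $4n\kappa/a\le\eta/2$ and $n/a\le e^{J/4}$. We obtain

$$D_K\le\|b\|^2t_a+\frac\eta2D_{K+1}+36Ke^{-J/2}f(x_0).$$

This holds for every $K$, and $D_K\le f(x_0)$. Iterating the inequality proves the theorem. ∎

**Corollary 1.** There is an absolute constant $\delta_0>0$ such that the following hold for $1\le d\le\delta_0n$ and every $\alpha$.

(a) Let $b=\mathbf 1$ and $x_0=(1,2,\dots,n)$. For $K\le(en/d)^d$,
$$\mathbb Ef(x_K)\ge\big(1-C\ell^{7/2}\sqrt{d/n}\big)f(x_0).$$

(b) Let $n$ be even and $x_0=\mathbf 1$. Let half of the entries of $b$ equal $1$ and half equal $2$. For $K\le\exp(cn^{1/4}d^{3/4}\ell^{-3/4})$, we have $\mathbb Ef(x_K)\ge f(x_0)/7$.

*Proof.* For (a), take $J=4d\ell$, $\eta=1$ and the smallest admissible $a$, so that $t_a=a$.

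For (b), take $a=n/2$, $\eta=0.01$ and $J=4cn^{1/4}d^{3/4}\ell^{-3/4}$ with $c$ small. Then $J\ge4d\ell$ if $\delta_0$ is small, and $\|b\|^2t_a=\frac56f(x_0)$.

In both cases $K\le e^{J/4}$, so the last term in Theorem 1 is at most $144(d/n)f(x_0)$. ∎

**Remark 1.** Jamming is an effect of the dimension. Fix $n$ and let $\alpha=\infty$. If $f(x)=1$, then $\|x\|\le1$, and a random line through $x$ meets a fixed ball inside $\{y\ge0:f(y)\le1/2\}$ with probability bounded below. By scale invariance, (2) converges linearly almost surely.

## 4 Analysis for exact subspace minimization

In this section, $\alpha=\infty$ and $m=n-d$.

### 4.1 Distribution of one step

Suppose that $u\ne0$, and put $w=b-\lambda$. By (3), $h^\top w=0$. Let $r_1\sim\chi_{m+1}$ and $r_2\sim\chi_{d+1}$ be independent of each other and of everything else. Define

$$\sigma=\|h\|/r_1,\qquad\theta=r_2/\|w\|,\qquad g=h/\sigma+\theta w .$$

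Then $x+\sigma(g-\theta b)=y-\sigma\theta\lambda$. By complementarity,

$$y=[x+\sigma(g-\theta b)]_+,\qquad \theta\lambda=[\theta b-g-x/\sigma]_+. \tag{9}$$

The step is thus a projected gradient step perturbed by $g$. The next theorem shows that $g$ is Gaussian up to a conditioning that costs a factor of order $n$.

**Theorem 2.** For each $x\ge0$, there is a Borel set $\Omega\subset\mathbb R^n\times(0,\infty)$ such that, on $\{u\ne0\}$, the pair $(g,r_1^2)$ has density $\varphi_n(g)\mathbf 1_\Omega$. In particular, for every Borel set $E\subset\mathbb R^n$,

$$\operatorname{Prob}[u\ne0,\ g\in E,\ r_1^2\le2n]\le2n\int_E\varphi_n. \tag{10}$$

*Proof.* Fix $S$ with $|S|=d$ and $x_S\ne0$, and put $F=S^c$ and $\beta=\|b_F\|$. Consider the basic primal and dual solutions

$$h_S=-x_S,\quad h_F=-M_FM_S^{-1}x_S,\qquad w_F=b_F,\quad w_S=-M_S^{-\top}M_F^\top b_F.$$

Up to null sets, $\{u\ne0,\ A=S\}$ is the event

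$$h_F>-x_F,\qquad w_S<b_S. \tag{11}$$

Put $s=b_F^\top h_F=w_S^\top x_S$ and $V=\|x_S\|^2+s^2/\beta^2$. Let $\bar h$ be the component of $h_F$ orthogonal to $b_F$. Then $(\bar h,w_S)$ determines $(h,w)$, and $\|h\|^2=V+\|\bar h\|^2$.

*The density.* Put $W=M_SM_S^\top$ and $\zeta=-w_S/\beta$. Given $W$, we have $\zeta\sim\mathcal N(0,W^{-1})$. The joint density of $(W,\zeta)$ is therefore proportional to $\exp(-\frac12\operatorname{tr}W(I+\zeta\zeta^\top))$. It follows that $\zeta$ is standard multivariate Cauchy. It also follows that, given $\zeta$, the matrix $W$ is Wishart with $d+1$ degrees of freedom and scale matrix $(I+\zeta\zeta^\top)^{-1}$.

Given $(W,\zeta)$, the vector $\bar h$ is centered Gaussian on $b_F^\perp$, with variance $x_S^\top W^{-1}x_S$ in each direction. By Lemma 1(e), given $\zeta$, this variance has the law of $V/\chi^2_2$. Integrating it out, we find that $(w_S,\bar h)$ has density

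$$\frac{\Gamma(\frac{d+1}2)}{\pi^{(d+1)/2}}\frac{\beta}{\|w\|^{d+1}}\cdot\frac{\Gamma(\frac{m+1}2)}{\pi^{(m-1)/2}}\frac{V}{\|h\|^{m+1}}.$$

Put $\omega=1/\sigma$. Multiply by the conditional densities of $\omega=r_1/\|h\|$ and $\theta=r_2/\|w\|$, and use $\|g\|^2=r_1^2+r_2^2$. The density of $(\bar h,w_S,\omega,\theta)$ is then

$$2\beta V\omega^m\theta^d\,\varphi_n(g). \tag{12}$$

*The Jacobian.* For the moment, let $h_F$ range over all of $\mathbb R^m$. The map $(h_F,w_S,\omega,\theta)\mapsto(g,\omega,\theta)$, with $g=\omega h+\theta w$, has Jacobian $\omega^m\theta^d$. In the new variables, $p:=\omega h$ has entries $p_F=g_F-\theta b_F$ and $p_S=-\omega x_S$. Put

$$\psi=g^\top p-\|p\|^2=\omega\theta\,h^\top w.$$

For fixed $g$, at a point where $\psi=0$,

$$\frac{\partial(\psi,\|p\|^2)}{\partial(\omega,\theta)}=\frac{\partial(g^\top p,\|p\|^2)}{\partial(\omega,\theta)}=\det\begin{pmatrix}\omega\|x_S\|^2-\theta s&-\omega s-\theta\beta^2\\2\omega\|x_S\|^2&-2\omega s\end{pmatrix}=2\omega\theta\beta^2V .$$

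In the old variables, the derivative of $\psi$ along the direction $b_F/\beta$ of $h_F$ is $\omega\theta\beta$. Restricting to $\psi=0$ divides the Jacobian by this number. So the map $(\bar h,w_S,\omega,\theta)\mapsto(g,\|p\|^2)=(g,r_1^2)$ has Jacobian $2\beta V\omega^m\theta^d$. This is exactly the factor in (12).

*Injectivity.* Suppose that two tuples $(S,h,w,\omega,\theta)$ and $(S',h',w',\omega',\theta')$ satisfy (11) and have the same image. Assume without loss of generality that $b^\top h'\le b^\top h$. Then

$$w^\top h'=w^\top(h'-h)=b^\top(h'-h)-\lambda^\top(x+h')\le0 .$$

Hence $\|p'\|^2=g^\top p'\le p^\top p'$. Since $\|p\|=\|p'\|$, we get $p=p'$.

Each of $h$ and $h'$ has an entry equal to $-x_i<0$, so each is the last feasible step on their common ray. Thus $h=h'$, $\omega=\omega'$ and $S=S'$. Finally, $\theta w=\theta'w'$ and $w_F=w_F'$ give $\theta=\theta'$ and $w=w'$.

The change of variables formula now proves the theorem, with $\Omega$ the disjoint union over $S$ of the images of (11). ∎

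### 4.2 Decrease in objective value

From now on, $\delta\in(0,1)$ is fixed, $d=\lfloor\delta n\rfloor$, $n$ is large and $x_0>0$. Constants may depend on $\delta$ unless they are called absolute. We say that an event is *overwhelming* if its conditional probability given the past is at least $1-e^{-cn}$. Such events can be imposed on each of the first $e^{c'n}$ steps simultaneously, for small $c'>0$.

We use three facts.

**(F1) Every step is nonzero and leaves exactly $d$ zero coordinates.** This holds almost surely for the first step. Suppose that $x$ has zero set $S$ with $|S|=d$. Then $u=0$ requires $w_S\le b_S$, and hence $\zeta\ge-2/\sqrt m$ entrywise. The Cauchy vector $\zeta$ has the law of $\gamma/|\gamma_0|$, where $(\gamma_0,\gamma)\sim\mathcal N(0,I_{d+1})$. So $u=0$ has probability at most $2\bar\Phi(\sqrt m/2)+\Phi(1)^d$.

**(F2) The vector $g$ inherits overwhelming properties of $\mathcal N(0,I_n)$.** The events $r_1^2\le2n$ and $r_2^2\le2d$ are overwhelming. Since $\|w\|\ge\sqrt m$, they give

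$$\|h\|\le\sqrt{2n}\,\sigma,\qquad \theta\le\bar\theta:=\sqrt{2\delta/(1-\delta)}. \tag{13}$$

By (10), any property that is determined by the past and is overwhelming for a standard Gaussian vector is also overwhelming for $g$.

**(F3) Counts are close to their Gaussian means.** For fixed $\varepsilon>0$, it is overwhelming that, for all $\sigma>0$ and all $\theta,s\in\mathbb R$,

$$\Big|\#\{i:x_i/\sigma-\theta b_i+g_i\le s\}-\sum_i\Phi(s+\theta b_i-x_i/\sigma)\Big|\le\varepsilon n/4 .$$

Indeed, for Gaussian $g$ we are counting independent points $(x_i,b_i,g_i)$ in half-spaces of $\mathbb R^3$. Symmetrization and the Sauer–Shelah lemma bound the expected maximal deviation by $C\sqrt{n\log n}$ [16]. The bounded differences inequality and (F2) then give the claim. In particular, at most $\varepsilon n$ of the numbers $x_i/\sigma-\theta b_i+g_i$ lie in any half-open interval of length $\varepsilon$.

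**Proposition 3.** There is $c_1=c_1(\delta)>0$ such that, with probability at least $1-e^{-cn}$, for all $k\le e^{cn}$,

$$\Delta_{k+1}\ge c_1n\sigma_k,\qquad \sigma_{k+1}\ge c_1\sigma_k/3 .$$

*Proof.* Put $\varepsilon=\delta\bar\Phi(2\bar\theta)/10$ and $Z=\{i:x_{k+1,i}\le\varepsilon\sigma_k\}$. By (9), (F1) and (F3) for step $k$, we have $|Z|\le d+\varepsilon n$.

Now consider step $k+1$. By (F2), at least $4\varepsilon n$ of the $d$ zero coordinates of $x_{k+1}$ have $g_i>2\bar\theta$. By (9), these indices are not in $A$. Thus $|A\cap Z|\le d-3\varepsilon n$, and so $|A\setminus Z|\ge3\varepsilon n$.

By (F3), at most $\varepsilon n$ indices of $A$ have $\theta\lambda_i<\varepsilon$. Therefore

$$\Delta_{k+1}=\lambda^\top x_{k+1}\ge2\varepsilon n\cdot(\varepsilon/\bar\theta)\cdot\varepsilon\sigma_k .$$

The second claim follows from $\Delta\le\|b\|\|h\|\le3n\sigma$. ∎

If $x_0\ge\mathbf 1$, the first step has $d$ entries that are at most $-1$. By (13),

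$$\sigma_0\ge\sqrt\delta/2. \tag{14}$$

### 4.3 Jamming for every ratio $d/n$

**Theorem 3.** For every $\delta\in(0,1)$, there is $c>0$ such that the following holds for large $n$. Let $d=\lfloor\delta n\rfloor$, $\alpha=\infty$, $b\in[1,2]^n$ and $x_0=\mathbf 1$. Then, with probability at least $1-e^{-cn}$,

$$f(x_k)\ge c\,f(x_0)\qquad\text{for all }k\le e^{cn}.$$

*Proof.* The total decrease is at most $f(x_0)\le2n$. By Proposition 3, $\sum_{k\le e^{cn}}\sigma_k\le2/c_1$. Choose a constant $s$ with

$$(\sqrt\delta/2)(s-2\bar\theta)\ge1+2(1+2\bar\theta)/c_1,$$

and let $H=\{i:g_{0,i}\ge s\}$. By (F2), $|H|\ge n\bar\Phi(s)/2$. By (9) and (14), $x_{1,i}\ge1+2(1+2\bar\theta)/c_1$ for every $i\in H$.

For $k\ge1$, the set $H$ is determined by the past, so $\sum_{i\in H}g_{k,i}\ge-|H|$ is overwhelming. Then (9) gives

$$\sum_{i\in H}h_{k,i}\ge-(1+2\bar\theta)\sigma_k|H| .$$

Summing over the steps, we obtain $f(x_k)\ge\sum_{i\in H}x_{k,i}\ge|H|$. ∎

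### 4.4 Progress below the threshold

**Theorem 4.** There is an absolute constant $c_2>0$ with the following property. For each $\delta\in(0,1/2]$, there are $c,C>0$ such that, for every $R\ge1$ and all large $n$, the following holds with $d=\lfloor\delta n\rfloor$ and $\alpha=\infty$.

If $x_0\ge\mathbf 1$ has at most $c_2\sqrt{nd/\ell}$ coordinates smaller than $R$, then, with probability at least $1-e^{-cn}$,

$$f(x_0)-f(x_K)\ge cnR\qquad\text{for }K=\lceil C\log(2R)\rceil .$$

*Proof.* We first bound the multipliers from below. In any step, put $t_i=x_i/\sigma-\theta b_i$. Since $|A|=d$, (F3) gives $\sum_i\bar\Phi(t_i)\ge0.9d$. The terms with $t_i>\sqrt{2\ell}$ contribute at most $ne^{-\ell}=d/e$. For the other terms, the bound $\varphi(t)\le(1+[t]_+)\bar\Phi(t)$ shows that $\bar\Phi(t_i+\ell^{-1/2})/\bar\Phi(t_i)$ is at least an absolute constant. Applying (F3) again, we obtain an absolute constant $c_3>0$ with

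$$\#\{i:\theta\lambda_i\ge\ell^{-1/2}\}\ge c_3d. \tag{15}$$

Set $c_2=c_3/40$ and $\varepsilon^2=c_3\delta/10$. Let $N=\{i:x_{0,i}<R\}$ and $P_K=\sum_{j<K}\sigma_j$. Consider any $K\ge1$ with $P_K\le\varepsilon R$. For $k<K$, put

$$\rho_k=\sum_{j=k}^{K-1}\sigma_j,\qquad Z=\{i\in N:x_{k,i}\le\rho_k/\varepsilon\}.$$

We will show that $x_K$ has many coordinates of order $\rho_k$.

Let $k\le j<K$. By (13),

$$\|x_{j+1}-x_0\|\le\sqrt{2n}\,\varepsilon R,\qquad \|x_{j+1}-x_k\|\le\sqrt{2n}\,\rho_k .$$

So at most $4\varepsilon^2n\le c_3d/2$ zeros of $x_{j+1}$ lie outside $Z$. By (15) and $\bar\theta\le2\sqrt\delta$,

$$\theta_j\sum_{i\in Z}\lambda_{j,i}\ge\frac{c_3d}{2\sqrt\ell},\qquad \theta_j\sum_{i\in Z}b_i\le\frac{c_3d}{8\sqrt\ell}.$$

The set $Z$ is one of at most $n+1$ sets of the form $\{i\in N:x_{k,i}\le s\}$, all of which are known before step $j$. By (F2), we may assume that $|\sum_{i\in Z}g_{j,i}|\le c_3d/(8\sqrt\ell)$ for all of them.

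We have $h_j=\sigma_j(g_j-\theta_jb+\theta_j\lambda_j)$. Summing over $j$, we see that $e=(x_K-x_k)/\rho_k$ satisfies

$$\sum_{i\in Z}e_i\ge\kappa n,\qquad\|e\|^2\le2n,$$

for some $\kappa=\kappa(\delta)>0$. Entries below $\kappa/4$ contribute at most $\kappa n/4$ to the sum, and so do entries above $8/\kappa$. Hence at least $\kappa^2n/16$ indices of $Z$ have $e_i\in[\kappa/4,8/\kappa]$. With $B=8/\kappa+1/\varepsilon$, this gives

$$\#\{i:\rho_k/B\le x_{K,i}\le B\rho_k\}\ge\kappa^2n/16\qquad\text{for every }k<K. \tag{16}$$

By Proposition 3, $\rho_k\le Q\rho_{k+1}$ for $k\le K-2$, where $Q=1+3/c_1$. Put $L=\lceil16/\kappa^2\rceil$. If $\rho_0/\rho_{K-1}\ge(B^2Q)^L$, we can select $L+1$ values of $\rho_k$ whose successive ratios exceed $B^2$. Their intervals in (16) are disjoint and together contain more than $n$ coordinates, which is impossible. Therefore

$$\sigma_{K-1}=\rho_{K-1}\ge c_4P_K,\qquad c_4=(B^2Q)^{-L}.$$

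We have shown that $P_K\ge(1+c_4)P_{K-1}$ as long as $P_K\le\varepsilon R$. By (14), $P_K$ exceeds $\varepsilon R$ after $O(\log(2R))$ steps. Proposition 3 then gives $f(x_0)-f(x_{K+1})\ge c_1\varepsilon nR$. ∎

**Remark 2.** Theorems 1 and 4 locate the threshold on one family of instances. Fix a small $\delta$ and a large $R$, and let $\alpha=\infty$ and $b=\mathbf 1$. Let $x_0$ have $a$ entries equal to $1$ and all other entries equal to $R$. These $a$ constraints are active on the projected gradient path from time $1$ onward.

- If $a\le c_2\sqrt{nd/\ell}$, the objective decreases by $cnR$ within $O(\log R)$ iterations.
- If $a\ge16C_0\ell^{7/2}\sqrt{nd}$, the expected decrease after $(en/d)^d$ iterations is at most $2n+o(1)$ as $n\to\infty$, however large $R$ is.

## 5 Conclusion

We studied what happens when the assumption of [1] that fewer than $d$ constraints are active is dropped and the reduced subproblem keeps its inequalities. On problem (1), the resulting method jams once slightly more than $\sqrt{nd}$ constraints are active, whatever the step size. With exact steps and fixed $d/n\le1/2$, it keeps making progress with slightly fewer than $\sqrt{nd}$. No fixed ratio $d/n<1$ prevents exact subspace minimization from needing exponentially many iterations.

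Several questions remain open. The two sides of the threshold differ by a factor $\ell^4$. Theorem 4 is proved only for exact steps and fixed $d/n$. We do not know whether the lower bound in Corollary 1(b) can be raised to $e^{cn}$ for small $d$. Our lower bounds concern iteration (2) and do not apply to methods that deliberately stay away from the boundary.
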